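# One Private Graph for All Patterns: Releasing Every Homomorphism Density at Nearly the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a graph's entire vector of homomorphism densities can be released under differential privacy. Adding noise to the densities of all $m$-node patterns costs a factor exponential in $m^2$, while generic query release gives only the square root of the error attainable for one pattern. We show that neither loss is necessary. A single synthetic graph, released under pure $\epsilon$-edge privacy, preserves the density of every pattern $F$ simultaneously up to $|V(F)|^{10}(\epsilon n^2)^{-1+o(1)}$. The same holds under node privacy with $\epsilon n$ in place of $\epsilon n^2$. Both exponents are optimal, and there is no restriction on treewidth or degree. The proof rests on a compression theorem: describing all densities of small patterns to precision $\alpha$ takes $\alpha^{-1+o(1)}$ bits, rather than the roughly $\alpha^{-2}$ used by sampling. We show that this exponent is also optimal.

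## 1 Introduction

Homomorphism densities are a natural basis for graph embeddings that are both expressive and private. Together with the number of nodes, they determine a graph up to isomorphism (Lovász, 2012), and each of them changes little when an edge is changed. Anonymous (n.d.) builds on these facts by sampling $d$ patterns and releasing their densities with Gaussian noise. The resulting embedding is complete in expectation. A single release, however, covers only the sampled patterns, and its noise can grow like $\sqrt d$.

Consider a data holder who can publish once and does not know which patterns will matter later. At a constant privacy budget, one fixed density of an $n$-node graph can be released with error $O(n^{-2})$. But there are $2^{\Theta(m^2)}$ patterns on $m$ nodes. If all of them are included, the noise can exceed the whole range of a density once $m$ is a large multiple of $\sqrt{\log n}$. We therefore ask: *how much accuracy must be given up to release the complete embedding instead of a sample of its coordinates?*

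We show that the loss is at most a polynomial in the size of the pattern, times a subpolynomial factor. Write $N=\epsilon n^2$ for edge privacy and $N=\epsilon n$ for node privacy.

**Main contributions.**

- **(i)** We determine how many graphs homomorphism densities distinguish at precision $\alpha$. For patterns with $m$ nodes, where $\ln(1/\alpha)\le m\le\alpha^{-o(1)}$, the number is $\exp(\alpha^{-1+o(1)})$.
- **(ii)** We show that additive noise independent of the input must have standard deviation $2^{\Omega(m^2)}/(\epsilon n^2)$, however it is correlated across patterns.
- **(iii)** We give a pure differentially private (DP) mechanism whose output graph has error $|V(F)|^{10}N^{-1+o(1)}$ on all patterns $F$ at once. The edge density alone requires error $\Omega(1/N)$.

## 2 Related Work

Private subgraph counting has mostly been studied one pattern at a time (Nissim et al., 2007; Karwa et al., 2011; Kasiviswanathan et al., 2013). The closest work to ours is Anonymous (n.d.), which considers vectors of densities and bounds the noise of its mechanism in terms of the pattern class. Private synthetic graphs are known for cuts (Gupta et al., 2012; Eliáš et al., 2020; Liu & Meng, 2026) and triangle-motif cuts (Peng & Xu, 2025). Through the counting lemma, a cut guarantee controls all densities, but on dense graphs it gives error about $n^{-1/2}$ at constant $\epsilon$. Borgs et al. (2015) estimate graphons under node privacy, with an error that includes that of approximation by a block model.

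The densities of $m$-node patterns are also linear queries on the distribution of a random $m$-node sample. Generic query release therefore applies. Up to logarithms and powers of $m$, it gives error $N^{-1/3}$ under pure DP (Blum et al., 2008) and $N^{-1/2}$ under approximate DP (Hardt & Rothblum, 2010). Nikolov (2023) attains the square-root rate under pure DP in root mean square. This is the best previous rate we know for our problem with polynomial dependence on $m$, and it cannot be improved for arbitrary queries (Bun et al., 2014).

Geometric and factorization mechanisms exploit the structure of a fixed linear workload (Hardt & Talwar, 2010; Edmonds et al., 2020). We also use a factorization, in the spirit of connection matrices (Lovász, 2012), but ours depends on the private graph. We turn it into a public list of candidate answers using volume sampling (Deshpande et al., 2006; Guruswami & Sinop, 2012), Maurey's sampling argument, and a minimax argument from sample compression (Moran & Yehudayoff, 2016). We select from the list by repeated use of the inverse sensitivity score (Asi & Duchi, 2020).

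## 3 Preliminaries

### 3.1 Graphs and homomorphism profiles

Let $\mathcal G_n$ be the set of simple graphs on $[n]$. The *homomorphism density* $t(F,G)$ is the probability that a uniformly random map $V(F)\to V(G)$ sends edges to edges. It is unchanged when isolated nodes are added to $F$.

**Definition 3.1 (Profile).** The *$m$-profile* of $G$ is $\boldsymbol t_m(G)=(t(F,G))_{F\in\mathcal G_m}$.

For a set $S$ of vectors, let $\operatorname{ent}(S,\alpha)$ be the natural logarithm of the least number of closed $\ell_\infty$-balls of radius $\alpha$ that cover $S$. For $N\ge16$ we write
$$\Lambda(N)=\exp\left(\frac{C\ln N}{\ln\ln N}\right)=N^{o(1)},$$
where $C$ is an absolute constant that may differ between statements.

### 3.2 Differential privacy

For $G,H\in\mathcal G_n$, let $d_2(G,H)$ be the number of node pairs on which they differ. Let $d_1(G,H)$ be the least number of nodes meeting all these pairs. We fix $\kappa\in\{1,2\}$ throughout, and note that $d_\kappa\le n^\kappa$.

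**Definition 3.2 ($\epsilon$-DP, Dwork et al. 2006).** A mechanism $\mathcal M$ on $\mathcal G_n$ is $\epsilon$-DP if $\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(H)\in S]$ for every event $S$ whenever $d_\kappa(G,H)\le1$. The case $\kappa=2$ is *edge privacy*, and $\kappa=1$ is *node privacy*.

Privacy budgets add under adaptive composition, and post-processing is free.

**Theorem 3.3 (Exponential mechanism, McSherry & Talwar 2007).** *Let $\mathcal Y$ be finite, and let $q(G,y)$ be $1$-Lipschitz in $G$ for each $y\in\mathcal Y$. Sampling $y$ with probability proportional to $e^{-\epsilon q(G,y)/2}$ is $\epsilon$-DP. With probability at least $1-\beta$, the sampled score exceeds the minimum by at most $(2/\epsilon)\ln(|\mathcal Y|/\beta)$.*

## 4 The Privacy Cost of the Complete Embedding

We first measure the information in a profile, then show how to release it privately, and finally combine the two results. All proofs are in Appendix A.

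### 4.1 Expressivity at finite precision

By Hoeffding's inequality, $O(m^2/\alpha^2)$ random $m$-node samples describe a profile to precision $\alpha$. Our first theorem nearly halves the exponent of $1/\alpha$. It also shows that the effect of a small edit has a proportionally shorter description. Define
$$\Delta_m(\delta)=\{\boldsymbol t_m(G)-\boldsymbol t_m(H):\ n\ge1,\ G,H\in\mathcal G_n,\ d_\kappa(G,H)\le\delta n^\kappa\}.$$

**Theorem 4.1 (Compression of profile differences).** *Let $N\ge16$, $2\le m\le N$, $\alpha\ge1/N$ and $\delta\ge0$. Then*
$$\operatorname{ent}(\Delta_m(\delta),\alpha)\le m^{10}\Lambda(N)\,\frac{\delta}{\alpha}.$$

The cover depends on neither of the two graphs, which will be essential for privacy. To construct it, we show that the profiles of moderately large random samples of a graph lie close to a low-dimensional subspace. This subspace depends on the graph, but it can be described approximately by listing a few samples.

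The dependence on $\alpha$ cannot be improved by any power.

**Theorem 4.2 (Number of distinguishable profiles).** *Let $\mathcal T_m$ be the set of $m$-profiles of all finite graphs. For sufficiently small $\alpha$ and $\ln(1/\alpha)\le m\le1/\alpha$,*
$$\frac{1}{\alpha\,\Lambda(1/\alpha)}\ \le\ \operatorname{ent}(\mathcal T_m,\alpha)\ \le\ \frac{m^{10}\Lambda(1/\alpha)}{\alpha}.$$

Thus, at the precision we aim for, the profile cannot be reduced to a few important densities. Patterns of logarithmic size already carry almost $1/\alpha$ bits.

### 4.2 Privacy guarantees

One might hope to exploit the dependencies among densities by correlating the noise. No fixed noise distribution does this well enough.

**Proposition 4.3 (Additive noise).** *Let $m$ be sufficiently large, $n\ge m$ and $0<\epsilon\le1$. Suppose that $G\mapsto\boldsymbol t_m(G)+Z$ is $\epsilon$-edge private, where the law of $Z$ does not depend on $G$. Then some coordinate of $Z$ has standard deviation at least $2^{\Omega(m^2)}/(\epsilon n^2)$.*

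We use the covers directly instead. Our mechanism maintains a vector that is accurate for some graph near the input. Each round roughly halves the distance from that graph to the input, at a fixed additive loss in accuracy. As the distance shrinks, so does the list of possible corrections, which makes the next halving affordable.

**Theorem 4.4 (From covers to privacy).** *Let $T$ map $\mathcal G_n$ into a normed space, let $R\ge1$ be an integer, and let $\beta\in(0,1)$. Suppose that for every real $k\ge0$, the set*
$$\{T(G)-T(H):d_\kappa(G,H)\le k\}$$
*is covered by at most $e^{\epsilon k/(4R)}$ closed unit balls. Then there is an $\epsilon$-DP mechanism $G\mapsto\widehat G\in\mathcal G_n$ such that, with probability at least $1-\beta$, some $H\in\mathcal G_n$ satisfies*
$$d_\kappa(G,H)\le \frac{n^\kappa}{2^R}+\frac{4R\ln(R/\beta)}{\epsilon},\qquad \|T(\widehat G)-T(H)\|\le2R.$$
*If $T$ is isomorphism invariant, the law of $\widehat G$ depends only on the isomorphism class of $G$.*

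### 4.3 Private and expressive synthetic graphs

Applying Theorem 4.4 to profiles of all relevant sizes gives our main result.

**Theorem 4.5.** *Let $N=\epsilon n^\kappa\ge16$. There is an isomorphism-invariant $\epsilon$-DP mechanism $G\mapsto\widehat G\in\mathcal G_n$ such that, for every input $G$, with probability at least $1-1/N$,*
$$|t(F,\widehat G)-t(F,G)|\ \le\ |V(F)|^{10}\,\frac{\Lambda(N)}{N}\qquad\text{for all patterns }F\text{ simultaneously.}$$

The usual two-point argument shows that the exponent of $N$ is optimal.

**Proposition 4.6.** *If $\epsilon\le1$ and $N=\epsilon n^\kappa\ge16$, no $\epsilon$-DP mechanism estimates $t(K_2,G)$ with error below $1/(4N)$ and probability at least $3/4$ on every input.*

Table 1: Worst-case error bounds for all patterns on $m$ nodes, where $\epsilon$ is constant and $\ln n\le m\le n^{o(1)}$. Factors $n^{o(1)}$ are omitted.

| Method | Edge privacy | Node privacy |
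|---|---|---|
| Input-independent additive noise | exceeds $1$ | exceeds $1$ |
| Generic query release | $n^{-1}$ | $n^{-1/2}$ |
| **Theorem 4.5** | $\boldsymbol{n^{-2}}$ | $\boldsymbol{n^{-1}}$ |
| Lower bound for one pattern | $n^{-2}$ | $n^{-1}$ |

Consequently, for patterns with $N^{o(1)}$ nodes, every class containing $K_2$ has optimal error $N^{-1+o(1)}$ when $\epsilon\le1$. This includes trees, each level of the treewidth hierarchy, and the class of all graphs. *Greater expressivity does not change the exponent of the worst-case error.*

## 5 Conclusion

All homomorphism densities of a graph can be released together, under pure edge or node privacy, with the same error exponent as a single density. The reason is that the effect of an edit on the profile has a description whose length is proportional to the size of the edit.

**Limitations.** Our results are information-theoretic. The mechanism searches over all graphs, and the $o(1)$ term decays too slowly to help at practical sizes, so we report no experiments. Additive error in densities is mainly informative for dense graphs. Unlike the embedding of Anonymous (n.d.), our output need not be unbiased.

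**Future work.** We do not know whether $\Lambda(N)$ can be replaced by a power of $\log N$, or whether an efficient mechanism attains our rate. We have not optimized the power of $|V(F)|$.

## References

Anonymous. On the trade-off between expressivity and privacy in graph representation learning. Manuscript under double-blind review, n.d.

H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. *STOC*, 2008.

C. Borgs, J. Chayes, and A. Smith. Private graphon estimation for sparse graphs. *NeurIPS*, 2015.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

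C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee. Differentially private release of synthetic graphs. *SODA*, 2020.

A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. *TCC*, 2012.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *PVLDB*, 2011.

S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

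C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

P. Peng and H. Xu. Differentially private synthetic graphs preserving triangle-motif cuts. arXiv:2507.14835, 2025.

## A Missing Proofs

### A.1 Compression of profiles

The spaces $L^2([n]^a)$ carry the uniform probability measure. For a distribution $\pi$ on $\mathcal G_m$, the norm of $L^2(\pi)$ is given by $\|y\|^2=\mathbb E_{F\sim\pi}\,y_F^2$.

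We begin with one feature map that represents all tensor powers of a neighborhood.

**Lemma A.1.** *There is a map $\psi$ from $\{0,1\}^n$ to a Euclidean space, with $\|\psi(w)\|^2\le5$, that has the following property. For each $0\le a\le m$, there is a linear map $L_a$ into $L^2([n]^a)$ with $\|L_a\|^2\le2+\ln m$ and $L_a\psi(w)=w^{\otimes a}$ for all $w$.*

*Proof.* Let $\mu$ be the mean of $w$, and put $p=1-\mu$ and $u=w-\mu\mathbf 1$. Then $\|u\|^2=\mu p$. In $\bigoplus_{j=0}^mL^2([n]^j)$ define
$$v_a(w)=\bigoplus_{j=0}^a\binom aj^{1/2}\mu^{a-j}u^{\otimes j}.$$
The binomial theorem gives $\langle v_a(w),v_a(w')\rangle=\langle w,w'\rangle^a$. Hence a linear contraction sends $v_a(w)$ to $w^{\otimes a}$ for all $w$.

Suppose $0<\mu<1$, and let $B_a$ be the probability mass function of $\operatorname{Bin}(a,p)$. The $j$th component of $v_a$ is $\sqrt{\mu^aB_a(j)}$ times a unit vector independent of $a$. Since $B_a(j)/B_{a+1}(j)=(a+1-j)/((a+1)\mu)$,
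$$\sum_j\Big(\sqrt{B_a(j)}-\sqrt{B_{a+1}(j)}\Big)^2\le\sum_j\frac{(B_a(j)-B_{a+1}(j))^2}{B_{a+1}(j)}=\frac p{(a+1)\mu}.$$
Using $1-\sqrt\mu\le p$, we obtain $\|v_{a+1}-v_a\|^2\le2\mu^ap/(a+1)+2\mu^ap^2$. Therefore
$$\sum_{a<m}(a+1)\|v_{a+1}-v_a\|^2\le4.$$
For $\mu=0$ this sum is $1$, and for $\mu=1$ it is $0$.

Let $\psi$ concatenate $v_0$ with the vectors $\sqrt{a+1}\,(v_{a+1}-v_a)$ for $0\le a<m$. Then $\|\psi\|^2\le5$. Telescoping recovers each $v_a$ by a linear map of squared norm at most $1+\sum_{i=1}^m1/i\le2+\ln m$. ∎

For a tuple $\iota$ of $j$ distinct nodes of $F$, called *roots*, and $y\in[n]^j$, let $t_\iota(F,G;y)$ be the probability that a random map is a homomorphism, given that it sends $\iota$ to $y$. Let $g_j(y)\in\mathbb R^{\mathcal G_m}$ have as its $F$-coordinate the average of $t_\iota(F,G;y)$ over $\iota$. Put
$$\Gamma_j=\big(10(2+\ln m)\big)^{2^{j-1}}.$$

**Lemma A.2.** *For every $G$, $\pi$, $0\le j\le m$ and integer $D\ge1$, some subspace of $L^2(\pi)$ of dimension at most $D$ is within $\Gamma_j/\sqrt D$ of every vector $g_j(y)$.*

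*Proof.* For nonempty $I\subseteq[j]$, let $w_I(y)$ be the indicator of the common neighborhood of the nodes $y_i$, $i\in I$. Fix $F$ and $\iota$. Let $a_I$ count the non-root nodes of $F$ whose neighbors among the roots are exactly those indexed by $I$. Then
$$t_\iota(F,G;y)=\mathbf 1[\text{edges between roots are preserved}]\cdot\Big\langle f,\ \bigotimes_Iw_I(y)^{\otimes a_I}\Big\rangle.$$
Here $f$ is the probability that all edges between non-roots are preserved, given the images of the $\sum_Ia_I$ nodes just counted. It does not depend on $y$, and $\|f\|\le1$.

Let $\mathbf e(y)$ be the standard basis vector indexed by the adjacency relation on $y_1,\dots,y_j$. The indicator above is a linear functional of $\mathbf e(y)$ of squared norm at most $2^{\binom j2}\le2^{2^j}$. Set
$$\Phi(y)=5^{-2^{j-1}}\,\mathbf e(y)\otimes\bigotimes_I\psi(w_I(y)).$$
By Lemma A.1, $\|\Phi(y)\|\le1$, and $t_\iota(F,G;y)$ is a linear functional of $\Phi(y)$ of norm at most $\Gamma_j$. Averaging over $\iota$ preserves this bound.

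Thus $g_j(y)=L\Phi(y)$ for an operator $L$ into $L^2(\pi)$ of Hilbert–Schmidt norm at most $\Gamma_j$. Its $(D+1)$st singular value is at most $\Gamma_j/\sqrt D$. Take the span of its first $D$ left singular vectors. ∎

Next we pass from rooted densities to samples. Let $b\ge m$. For $K\in\mathcal G_b$, let $x(K)_F$ be the probability that a uniform injection $[m]\to[b]$ is a homomorphism from $F$ to $K$. For $z\in[n]^b$, let $G[z]\in\mathcal G_b$ join $i$ and $i'$ when $z_iz_{i'}\in E(G)$. For uniform $z$,
$$\mathbb E\,x(G[z])=\boldsymbol t_m(G).\tag{1}$$

**Lemma A.3.** *Let $b\ge4m^2$, $s\ge0$ and $D\ge1$ be integers. For every $G$ and $\pi$, there is a subspace $V_G\subseteq L^2(\pi)$ of dimension at most $(s+3)D$ with the following property. If at most two coordinates of $z$ are fixed arbitrarily and the others are independent and uniform, then*
$$\mathbb E\operatorname{dist}(x(G[z]),V_G)^2\le\frac{3\Gamma_{s+2}^2}{D}+\Big(\frac mb\Big)^{s+1}.$$

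*Proof.* Let $V_G$ be the sum of the subspaces from Lemma A.2 for $0\le j\le\min(m,s+2)$. Let $Q$ be the projection onto its orthogonal complement, and let $P$ be the set of fixed coordinates.

We use the Hoeffding decomposition (O'Donnell, 2014, Chapter 8). For a function $h$ of the free coordinates and $S\subseteq[b]\setminus P$, put
$$h^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[h\mid z_{S'}].$$
Then $\mathbb E\|h\|^2=\sum_S\mathbb E\|h^S\|^2$. Also, $h^S=0$ if $h$ does not depend on some coordinate in $S$.

Write $X=x(G[z])=\mathbb E_\phi h_\phi$, where $\phi$ is a uniform injection and the $F$-coordinate of $h_\phi$ indicates that $z\circ\phi$ is a homomorphism. Then
$$X^S=\mathbb E_\phi\big[\mathbf 1[S\subseteq\operatorname{im}\phi]\,h_\phi^S\big],\qquad\Pr[S\subseteq\operatorname{im}\phi]\le(m/b)^{|S|}.$$
By Cauchy–Schwarz and $\|h_\phi\|\le1$,
$$\sum_{|S|>s}\mathbb E\|X^S\|^2\le(m/b)^{s+1}\,\mathbb E_\phi\sum_S\mathbb E\|h_\phi^S\|^2\le(m/b)^{s+1}.$$

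Now let $|S|\le s$ and $S'\subseteq S$. Condition on the image of $\phi$, assumed to contain $S$, and put $P'=P\cap\operatorname{im}\phi$. The preimages of the elements of $S'\cup P'$ form a uniform tuple of distinct pattern nodes. Hence the conditional average over $\phi$ of $\mathbb E[h_\phi\mid z_{S'}]$ is $g_j(z_{S'\cup P'})$, with $j=|S'\cup P'|\le s+2$. Lemma A.2 gives
$$\|QX^S\|\le(2m/b)^{|S|}\,\Gamma_{s+2}/\sqrt D.$$
Finally, $\sum_j\binom bj(2m/b)^{2j}\le e^{4m^2/b}<3$. Summing the two ranges of $|S|$ in $\mathbb E\|QX\|^2=\sum_S\mathbb E\|QX^S\|^2$ proves the claim. ∎

The next lemma replaces an arbitrary subspace by one spanned by samples. Its first step is the volume sampling argument of Guruswami & Sinop (2012).

**Lemma A.4.** *Let $X$ be a finitely supported random vector in a Euclidean space, and let $D\ge1$ be an integer. Suppose $\mathbb E\operatorname{dist}(X,V)^2\le\tau^2$ for a subspace $V$ of dimension at most $D$. Then $\mathbb EX$ is within $\tau\sqrt{2/D}$ of the span of at most $3D$ points in the support of $X$.*

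*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb EXX^\top$, so that $\sum_{i>D}\lambda_i\le\tau^2$. Let $e_r$ be their $r$th elementary symmetric polynomial. If $e_{2D}=0$, the support spans fewer than $2D$ dimensions and we are done.

Otherwise put $r=2D$. Every monomial of $e_{r+1}$ contains at least $D+1$ indices larger than $D$, so $(D+1)e_{r+1}\le\tau^2e_r$. By Cauchy–Binet, the Gram determinant of $j$ independent copies of $X$ has expectation $j!\,e_j$. Adding a vector multiplies a Gram determinant by the squared distance of that vector from the previous span. By weighted averaging, some span $V'$ of $r$ support points therefore satisfies
$$\mathbb E\operatorname{dist}(X,V')^2\le(r+1)e_{r+1}/e_r\le2\tau^2.$$
The mean $\bar X$ of $D$ further independent copies satisfies $\mathbb E\operatorname{dist}(\mathbb EX-\bar X,V')^2\le2\tau^2/D$. Add to $V'$ a choice of copies meeting this bound. ∎

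**Proof of Theorem 4.1.** We may assume $\delta\le1$ and $\alpha\le1$. By increasing $C$, we may also assume that $N$ is large. Put
$$s=\lfloor\tfrac12\log_2\ln N\rfloor\ge6,\qquad b=\max\{4m^2,\lceil N^{4/s}\rceil\},\qquad\Gamma=\Gamma_{s+2},\qquad\bar p=\delta b^2.$$
Fix $G,H$ with $d_\kappa(G,H)\le\delta n^\kappa$. For uniform $z\in[n]^b$, let $Y=x(G[z])-x(H[z])$. By (1), the vector we must approximate is $\mathbb EY$.

*Step 1: few samples meet the edit.* For $\kappa=2$, consider the events that two given coordinates of $z$ equal, in order, the ends of a given changed pair. For $\kappa=1$, fix at most $\delta n$ nodes meeting all changed pairs, and consider the events that a given coordinate equals a given one of these nodes. In both cases, each event fixes at most two coordinates, and the probabilities of the events sum to at most $\bar p$.

Let $E$ be their union and $p=\Pr[E]\le\bar p$. Outside $E$ we have $Y=0$, so $\|\mathbb EY\|_\infty\le\bar p$. If $\bar p\le\alpha$, one ball covers $\Delta_m(\delta)$. Assume from now on that $\bar p>\alpha$.

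*Step 2: approximation for a fixed $\pi$.* Let $D=\lceil6\Gamma\bar p/\alpha\rceil\le7\Gamma\bar p/\alpha$. Since $b^{(s-3)/2}\ge b^{s/4}\ge N$ and $\Gamma\ge7$,
$$(m/b)^{s+1}\le b^{-(s+1)/2}\le\frac1{b^2N}\le\frac{\Gamma^2}D.$$
The space $V=V_G+V_H$ from Lemma A.3 has dimension at most $D'=2(s+3)D$. Conditioned on any one event from Step 1, the expectation of $\operatorname{dist}(Y,V)^2$ is at most $16\Gamma^2/D$. If $p>0$, summing over the events gives
$$\mathbb E[\operatorname{dist}(Y,V)^2\mid E]\le\frac{16\Gamma^2\bar p}{pD}.$$
Apply Lemma A.4 to $Y$ conditioned on $E$, and use $\mathbb EY=p\,\mathbb E[Y\mid E]$. We find that $\mathbb EY$ is within $L^2(\pi)$-distance
$$p\sqrt{\frac{16\Gamma^2\bar p}{pD}}\sqrt{\frac2{D'}}\le\frac{2\Gamma\bar p}D\le\frac\alpha3$$
of a linear combination of at most $J=6D'$ vectors $x(K)$, $K\in\mathcal G_b$. If $p=0$, this holds trivially.

*Step 3: a public list.* Take all linear combinations of at most $J$ vectors $x(K)$. Clip their coordinates to $[-1,1]$ and round them down to multiples of $\alpha/3$. Call the resulting set $\mathcal C$. It does not depend on $G$, $H$ or $\pi$.

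There are at most $2^{b^2J}$ choices of span. Within a span, the rounded vector is determined by membership in at most $M=7N2^{m^2}$ half-spaces. In dimension at most $J$, these have at most $(M+1)^J$ membership patterns. Hence
$$\ln|\mathcal C|\le J\big(b^2+m^2+\ln(8N)\big).$$
By Step 2 and Markov's inequality, for every $\pi$ some $y\in\mathcal C$ satisfies
$$\Pr_{F\sim\pi}\big[|y_F-\mathbb EY_F|>\alpha\big]\le1/4.$$

*Step 4: all patterns at once.* By the minimax theorem, there is a distribution on $\mathcal C$ under which each fixed coordinate has error above $\alpha$ with probability at most $1/4$. Draw $\ell=4m^2+1$ vectors from it and take their coordinatewise median. By Hoeffding's inequality, the median has error above $\alpha$ in some coordinate with probability at most $2^{\binom m2}e^{-\ell/8}<1$.

The medians of $\ell$-tuples from $\mathcal C$ are therefore the centers of a cover, and
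$$\operatorname{ent}(\Delta_m(\delta),\alpha)\le\ell\ln|\mathcal C|=O(m^2b^4s\Gamma\ln N)\,\frac\delta\alpha.$$
Now $b^4=O(m^8N^{16/s})$ and $\ln\Gamma=O(\sqrt{\ln N}\,\ln\ln N)$, which gives the stated bound. ∎

### A.2 Many distinguishable profiles

For a symmetric function $U$ on pairs of points of a finite probability space, let $t(F,U)=\mathbb E\prod_{ij\in E(F)}U(v_i,v_j)$, with independent points $v_i$. If $|U|\le1$, then $W=(1+U)/2$ is a weighted graph, and its profile is a limit of profiles of simple graphs (Lovász, 2012). We use the following consequence of expanding $U=2W-1$:

$(*)$ The number $t(F,U)$ is a fixed linear combination of densities in $W$ of subgraphs of $F$, with absolute coefficients summing to $3^{|E(F)|}$.

**Proof of Theorem 4.2.** The upper bound follows from Theorem 4.1 with $N=1/\alpha$, $\delta=1$ and $H$ edgeless.

For the lower bound, let $k$ be large. Let $\mathcal I$ be the family of $\lfloor\sqrt k\rfloor$-subsets of $[k]$, and put $q=|\mathcal I|$, $u=k^2$ and $D=\binom qu$. Below, $J$ ranges over the $u$-subsets of $\mathcal I$. For $z\in\{\pm1\}^k$ and $\xi\in\{\pm1\}^{\mathcal I}$, write $z_I=\prod_{i\in I}z_i$ and $\xi_J=\prod_{I\in J}\xi_I$.

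*Step 1: a large family of coefficient vectors.* Set
$$y_\xi(z)=\frac1{4k\sqrt q}\sum_{I\in\mathcal I}\xi_Iz_I,$$
and call $\xi$ *good* if $\|y_\xi\|_\infty\le1$. By Hoeffding's inequality, a uniform $\xi$ is not good with probability at most $2^{k+1}e^{-8k^2}\le9^{-u}/16$.

For $\sigma\in\{\pm1\}^D$, let $f_\sigma(\xi)=\sum_J\sigma_J\xi_J$. Let $S_\sigma$ be the set of good $\xi$ with $f_\sigma(\xi)>0$, and put $c_\sigma(J)=\mathbb E[\mathbf 1_{S_\sigma}(\xi)\,\xi_J]$. Parseval's identity gives $\|c_\sigma\|_2\le1$.

Bonami's inequality states that $\|f\|_4\le3^{u/2}\|f\|_2$ for polynomials of degree $u$ on the cube (O'Donnell, 2014, Chapter 9). With Hölder's inequality it yields $\mathbb E|f_\sigma|\ge3^{-u}\sqrt D$. The positive part of $f_\sigma$ contributes half of this expectation. By Cauchy–Schwarz, points that are not good contribute at most $3^{-u}\sqrt D/4$. Hence
$$\langle\sigma,c_\sigma\rangle\ge3^{-u}\sqrt D/4.\tag{2}$$

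*Step 2: weighted graphs.* Take three uniformly weighted layers, each of mass $1/12$: anchors $a_1,\dots,a_k$, middle points $z\in\{\pm1\}^k$, and top points $\xi\in\{\pm1\}^{\mathcal I}$. Add one point $o$ of mass $3/4$. Define the symmetric function $U_\sigma$ by
$$U_\sigma(a_i,z)=z_i,\qquad U_\sigma(\xi,z)=\mathbf 1_{S_\sigma}(\xi)\,y_\xi(z),$$
with all other values not involving $o$ equal to zero.

Choose the values involving $o$ so that $\deg(v)=\mathbb E_{v'}U_\sigma(v,v')$ satisfies
$$\deg(o)=0,\qquad\deg(a_i)=\frac i{4(k+2)},\qquad\deg(\xi)=\frac{k+1}{4(k+2)},\qquad\deg(z)=\frac14.$$
For $v\ne o$, this requires a value $U_\sigma(v,o)$ of magnitude at most $\frac43(\frac14+\frac16)<1$. It then requires $|U_\sigma(o,o)|\le1/3$. So $W_\sigma=(1+U_\sigma)/2$ is a weighted graph.

*Step 3: reading $c_\sigma$ from the profile.* Attaching a leaf to a pattern node multiplies the integrand by the degree of that node's image. By Lagrange interpolation on the $k+3$ possible degrees, a linear combination of such attachments restricts a pattern node to a prescribed anchor or to the top layer. It uses at most $k+2$ leaves, and its absolute coefficients sum to at most $(5(k+2))^{k+2}$.

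For each $J$, form a pattern with $k$ anchor nodes, restricted to $a_1,\dots,a_k$, and one top node, restricted to the top layer. For each $I\in J$, add a node joined to the top node, to the anchor nodes in $I$, and to a new leaf. This node contributes only when it maps to the middle layer. Given the image $\xi$ of the top node, it contributes the factor
$$\tfrac1{48}\,\mathbf 1_{S_\sigma}(\xi)\,\mathbb E_z[y_\xi(z)z_I]=\frac{\mathbf 1_{S_\sigma}(\xi)\,\xi_I}{192k\sqrt q}.$$
The resulting combination of densities in $U_\sigma$ therefore equals
$$\tfrac1{12}(12k)^{-k}(192k\sqrt q)^{-u}\,c_\sigma(J).$$
Its coefficients do not depend on $\sigma$. Its patterns have at most $4k^2$ nodes and $O(k^{5/2})$ edges. By $(*)$, for $m\ge4k^2$,
$$\|c_\sigma-c_{\sigma'}\|_\infty\le e^{O(k^{5/2})}q^{u/2}\,\|\boldsymbol t_m(W_\sigma)-\boldsymbol t_m(W_{\sigma'})\|_\infty.\tag{3}$$

*Step 4: counting.* Suppose that $K$ closed balls of radius $\alpha$ cover $\mathcal T_m$. They also cover its closure. Choose one $\sigma$ for each ball containing some $\boldsymbol t_m(W_\sigma)$. By (3), every $c_\sigma$ is within $\ell_\infty$-distance $\gamma=\alpha e^{O(k^{5/2})}q^{u/2}$ of a chosen vector.

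For $K$ vectors of Euclidean norm at most $1$, the expected largest inner product with a uniform sign vector is at most $\sqrt{2\ln K}$. Averaging (2) over $\sigma$ thus gives
$$3^{-u}\sqrt D/4\le\gamma D+\sqrt{2\ln K}.$$
We have $(q/u)^u\le D\le q^u$. So, for a sufficiently large constant $C'$, the condition $\alpha\le q^{-u}e^{-C'k^{5/2}}$ implies
$$\ln K\ge9^{-u}D/128\ge q^ue^{-O(k^{5/2})}.$$

Choose the largest $k$ meeting this condition. The quantity $\ln(q^u)$ is $\Theta(k^{5/2}\ln k)$ and changes by $O(k^2\ln k)$ when $k$ increases by one. Hence $\ln(1/\alpha)=\ln(q^u)+O(k^{5/2})$. It follows that $k^{5/2}=O(\ln(1/\alpha)/\ln\ln(1/\alpha))$ and that $4k^2\le\ln(1/\alpha)\le m$. This proves the lower bound. ∎

### A.3 Privacy

**Proof of Proposition 4.3.** We may assume that all coordinates of $Z$ have standard deviation at most $\sigma<\infty$. The output laws of neighboring graphs have $\chi^2$-divergence at most $(e^\epsilon-1)^2\le4\epsilon^2$. By Cauchy–Schwarz, one edge edit changes a linear functional $\theta$ of the profile by at most $2\epsilon\operatorname{sd}(\theta(Z))$. Summing over edits, all $G,H\in\mathcal G_n$ satisfy
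$$|\theta(\boldsymbol t_m(G))-\theta(\boldsymbol t_m(H))|\le\epsilon n^2\operatorname{sd}(\theta(Z)).\tag{4}$$

Let $r=\lfloor m^2/100\rfloor$. Count the $r$-edge graphs on $[m]$ containing a fixed Hamilton path, and divide by $m!$. For large $m$, this gives $d\ge40^r$ pairwise non-isomorphic patterns $F_1,\dots,F_d$ with $r$ edges and no isolated nodes. Let $\theta_i$ be the functional from $(*)$ for $F_i$, so that $\operatorname{sd}(\theta_i(Z))\le3^r\sigma$.

Give the pairs in $[m]$ independent uniform signs, and let $\chi_i$ be the product of the signs on $E(F_i)$. Split $[n]$ into $m$ parts, each of size at least $n/(2m)$. Form $G$ by completely joining two parts when their sign is positive.

In the expansion of $\theta_j(\boldsymbol t_m(G))$, an assignment of pattern nodes to parts can produce $\chi_i$ only if it uses every part. It must then be an isomorphism from $F_j$ to $F_i$. Consequently $\mathbb E[\chi_i\,\theta_i(\boldsymbol t_m(G))]\ge(2m)^{-m}$.

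Apply (4) with $\theta=\sum_i\chi_i\theta_i$ and $H$ edgeless, and average over the signs. The $\chi_i$ are orthonormal and have mean zero, so
$$d\,(2m)^{-m}\le\epsilon n^2\sqrt d\;3^r\sigma.$$
Thus $\epsilon n^2\sigma\ge(\sqrt{40}/3)^r(2m)^{-m}=2^{\Omega(m^2)}$. ∎

**Proof of Theorem 4.4.** Let $\mathcal N_k$ be the set of centers of the assumed cover. Put
$$a=\frac{2R\ln(R/\beta)}\epsilon,\qquad k_0=n^\kappa,\qquad k_i=\frac{k_{i-1}}2+a.$$
Let $y_0$ be the value of $T$ on the edgeless graph.

In round $i=1,\dots,R$, the candidates are the points of $y_{i-1}+\mathcal N_{k_{i-1}}$ within distance $i$ of $T(\mathcal G_n)$. Given $y_{i-1}$, this set does not depend on the input. If it is empty, put $y_i=y_{i-1}$. Otherwise select $y_i$ by Theorem 3.3, with budget $\epsilon/R$ and score
$$q_i(G,y)=\min\{d_\kappa(G,H):\|T(H)-y\|\le i\}.$$
Finally, output a graph $\widehat G$ minimizing $\|T(\widehat G)-y_R\|$, breaking ties by a fixed rule.

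Each score is the distance from $G$ to a fixed nonempty set, so it is $1$-Lipschitz. Composition gives $\epsilon$-DP. If $T$ is isomorphism invariant, so is each score.

For accuracy, we maintain the following invariant: some $H_i$ satisfies $d_\kappa(G,H_i)\le k_i$ and $\|T(H_i)-y_i\|\le i$. It holds for $i=0$. Suppose it holds for $i-1$. Some $c\in\mathcal N_{k_{i-1}}$ is within distance $1$ of $T(G)-T(H_{i-1})$. Then $y_{i-1}+c$ is within distance $i$ of $T(G)$, so it is a candidate of score zero. With probability at least $1-\beta/R$,
$$q_i(G,y_i)\le\frac{2R}\epsilon\Big(\frac{\epsilon k_{i-1}}{4R}+\ln\frac R\beta\Big)=k_i,$$
which is the invariant for $i$.

With probability at least $1-\beta$, all rounds succeed. Take $H=H_R$. We have $k_R\le2^{-R}n^\kappa+2a$, and both $T(H)$ and $T(\widehat G)$ are within distance $R$ of $y_R$. ∎

### A.4 Private and expressive synthetic graphs

**Proof of Theorem 4.5.** Let $R=\lceil\log_2N\rceil$, and let $m$ range over the powers of two in $[2,N]$. There are at most $R$ of them. With $\Lambda$ as in Theorem 4.1, put
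$$\alpha_m=\frac{4R^2m^{10}\Lambda(N)}N,\qquad T(G)=(\boldsymbol t_m(G))_m,\qquad\|(y_m)_m\|=\max_m\frac{\|y_m\|_\infty}{\alpha_m}.$$
The product of the covers from Theorem 4.1 covers the differences at distance at most $k$ by unit balls. The logarithm of its size is at most
$$\sum_m\frac{m^{10}\Lambda(N)\,k}{\alpha_mn^\kappa}\le\frac{\epsilon k}{4R}.$$
Apply Theorem 4.4 with $\beta=1/N$, and let $H$ be the graph it provides.

Let $F$ have $v$ nodes. If $v^{10}\ge N$, the claimed error is at least $1$ and there is nothing to prove. Otherwise one of our values of $m$ satisfies $v\le m\le2v$. A union bound, as in Step 1 of the proof of Theorem 4.1, gives $|t(F,H)-t(F,G)|\le v^2d_\kappa(G,H)/n^\kappa$. Hence
$$|t(F,\widehat G)-t(F,G)|\le2R\alpha_m+v^2\,\frac{1+4R\ln(RN)}N.$$
Increasing the constant in $\Lambda$ absorbs the constant and logarithmic factors. ∎

**Proof of Proposition 4.6.** Let $k=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le k\le n^\kappa/16$. Starting from the edgeless graph, add $k$ edges if $\kappa=2$, or join $k$ nodes to all others if $\kappa=1$. This changes $t(K_2,\cdot)$ by at least $1/(2N)$, so the events of successful estimation on the two graphs are disjoint. Their output laws are within a factor $e^{\epsilon k}\le e$ of each other. Success probability at least $3/4$ on both would imply $3/4\le e/4$, which is false. ∎
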